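# A Short Proof of the Depth Bounds for Multiplication and Related Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold circuit is a network of gates, each of which compares a weighted sum of its inputs with a threshold. Siu and Roychowdhury showed that, with polynomial size and polynomially bounded integer weights, depth 2 suffices for iterated addition, depth 3 for multiplication, division and powering, and depth 4 for multiple product. Their argument rests on a simulation of large weights due to Goldmann, Håstad and Razborov. We give a short proof of all five bounds that uses no such simulation theorem. A bit of a sum is a square wave, and a random Fourier component of this wave predicts the bit with a small but definite advantage. That component can be evaluated with small weights, so a majority vote computes the bit in depth 2. The other four bounds follow from the same lemma. Like the original, the proof establishes the existence of the networks and is not an explicit construction.

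## 1 Introduction

Threshold circuits are the simplest model of feedforward neural networks. Write $[E]$ for 1 if the condition $E$ holds and 0 otherwise. A *threshold gate* with Boolean inputs $x_1,\dots,x_m$ outputs $[\sum_i w_ix_i\ge\theta]$, and a *network* is an acyclic circuit of such gates. Its *size* is the number of gates, and its *depth* is the largest number of gates on a path.

Binary arithmetic naturally involves the weights $1,2,4,\dots,2^{n-1}$. When only polynomially bounded weights are allowed, these must be removed, and the difficulty is to remove them without adding a layer. We do this with the observation that a sinusoid of $\sum_i w_ix_i$ is insensitive to the size of the weights. Each weight matters only through an angle, and an angle can be rounded.

## 2 Related Work

Constant-depth AND/OR circuits of polynomial size cannot compute parity, and therefore cannot multiply [1, 8]. Threshold gates remove this obstacle. Muroga [15] computed every symmetric function in depth 2, Chandra, Stockmeyer and Vishkin [6] obtained constant depth for multiplication, and Siu and Bruck [16] reduced the constant to 4. Hajnal et al. [11] proved that depth 2 is not enough when size and weights are polynomial. Siu and Roychowdhury [18] closed the gap, and also improved the networks of [17] for division, powering and multiple product.

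The proof in [18] writes each bit of a sum as a combination of threshold gates with exponential weights. It then invokes the theorem of Goldmann, Håstad and Razborov [9] to make those weights small, and most of the difficulty lies in that theorem. Goldmann and Karpinski [10] made the simulation explicit, and Hofmeister [13] and Amano and Maruoka [2] simplified it. These last two are the simplest earlier proofs known to us. They truncate the weights at every binary scale, isolate the scale at which the sign of the sum is decided, and test the resulting equalities modulo many small primes.

Our proof for iterated addition and multiplication has no scales, no primes and no intermediate network with large weights. It consists of a geometric series, one rounding step and a majority vote. The same lemma reads off a bit of a number given by its residues, which makes the remaining three problems short as well. What we give up, relative to [2, 10, 13], is explicitness, which the theorems of [18] do not assert.

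The ingredients have earlier sources.

- Sampling Fourier components in proportion to their magnitudes is due, for threshold circuits, to Bruck and Smolensky [5]; see also [16]. They sample parity functions, which do not suffice for general threshold gates [9].
- Barron [3] built two-layer networks by sampling sinusoids and replacing them with step functions.
- The logarithmic bound in Lemma 1 is the classical estimate for the Dirichlet kernel. Esfandiari and Hajiaghayi [7] recently used it, in learning theory, to expand arbitrary halfspaces in sinusoids. That expansion is the closest precedent we know for our first step.
- The use of residues, discrete logarithms and a geometric series in Theorem 3 follows Beame, Cook and Hoover [4] and Siu et al. [17].

Our contribution is to combine these into a direct proof of the results of [18].

## 3 Main Results

**Definition 1** *Iterated addition* maps $n$ nonnegative $n$-bit integers $z_i=\sum_{j<n}z_{i,j}2^j$ to the binary representation of their sum.

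**Definition 2** *Multiplication* maps two nonnegative $n$-bit integers $x=\sum_{j<n}x_j2^j$ and $y=\sum_{j<n}y_j2^j$ to the binary representation of $xy$.

As in [16, 18], $\widehat{LT}_d$ is the class of functions computed by networks of depth $d$, polynomial size and polynomially bounded integer weights.

Bit $k$ of a nonnegative integer $s$ is the parity of $\lfloor s/2^k\rfloor$. We first show that this square wave is, up to a logarithmic factor, an average of sinusoids.

**Lemma 1** *For every integer $K\ge1$ there are a number $L$ with $1\le L\le 2+2\ln K$ and a random pair of reals $(\alpha,\phi)$ such that, for every integer $s$,*

$$\mathbb E\,\cos(2\pi\alpha s+\phi)=\frac{(-1)^{\lfloor s/K\rfloor}}{L}.$$

*Proof.* Let $\omega=e^{\pi\sqrt{-1}/K}$. The function $f(s)=(-1)^{\lfloor s/K\rfloor}$ has period $2K$, so

$$f(s)=\sum_{-K<a\le K}c_a\,\omega^{as},\qquad c_a=\frac1{2K}\Big(\sum_{s=0}^{K-1}\omega^{-as}-\sum_{s=K}^{2K-1}\omega^{-as}\Big).$$

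Here $c_0=0$. For $a\ne0$, each of the two geometric sums has modulus at most

$$\frac{2}{|1-\omega^{-a}|}=\frac1{\sin(\pi|a|/2K)}\le\frac K{|a|},$$

so $|c_a|\le1/|a|$. Thus $L=\sum_a|c_a|$ satisfies $1=f(0)\le L\le2+2\ln K$. Choose $a$ with probability $|c_a|/L$, put $\alpha=a/2K$ and $\phi=\arg c_a$, and take real parts in the expansion of $f$. $\square$

To turn functions into gates we use the telescoping identity behind Muroga's construction [15]. For any function $g$ and integers $l\le V\le u$,

$$g(V)=g(l)+\sum_{r=l+1}^{u}\big(g(r)-g(r-1)\big)\,[V\ge r].\tag{1}$$

We also use Hoeffding's inequality [12]: if $T$ independent trials each succeed with probability at least $\frac12+\delta$, where $\delta>0$, then at most half of them succeed with probability at most $e^{-2\delta^2T}$.

**Lemma 2** *Let $S=\sum_{i=1}^m w_ix_i$, where the $x_i$ are Boolean variables and the $w_i$ are arbitrary integers, and let $K\ge1$ be an integer. Then*

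$$F(x)=\lfloor S/K\rfloor \bmod 2$$

*is computed by a depth-2 network of size $O(m^2\log^2(2K))$. Its first layer has integer weights of magnitude $O(m\log(2K))$, and its output gate has weights $\pm1$.*

*Proof.* Draw $(\alpha,\phi)$ as in Lemma 1, and round the angles to multiples of $2\pi/q$, where $q=\lceil4\pi mL\rceil$. That is, put

$$v_i=\lfloor q\alpha w_i\rfloor\bmod q,\qquad V=\sum_i v_ix_i\in\{0,\dots,mq\}.$$

Modulo 1, the numbers $V/q$ and $\alpha S$ differ by at most $m/q$. Hence $\cos(2\pi V/q+\phi)$ is within $2\pi m/q\le1/(2L)$ of $\cos(2\pi\alpha S+\phi)$.

Draw $\tau$ independently and uniformly from $[-1,1]$, and define the *vote*

$$h(V)=[\cos(2\pi V/q+\phi)<\tau].$$

Averaging $(-1)^{h(V)}$ over $\tau$ gives $\cos(2\pi V/q+\phi)$. By Lemma 1, for every input $x$,

$$\Pr\big(h(V)=F(x)\big)=\frac12+\frac{(-1)^{F(x)}}2\,\mathbb E\cos(2\pi V/q+\phi)\ \ge\ \frac12+\frac1{4L}.$$

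Take $T=\lceil8mL^2\rceil$ independent votes $h_t(V_t)$. On a given input, the probability that at most half are correct is at most $e^{-T/(8L^2)}\le e^{-m}$. Since $2^me^{-m}<1$, some choice of votes satisfies

$$F(x)=\Big[\sum_{t=1}^T h_t(V_t)>T/2\Big]\qquad\text{for all }x.\tag{2}$$

Each $h_t$ has period $q$. It changes value at most twice per period, because the angles with cosine below $\tau$ form an arc. By (1), $h_t(V_t)$ is therefore a constant plus at most $2m$ terms $\pm[V_t\ge r]$, each a threshold gate with weights less than $q$. Substituting in (2) gives a depth-2 network with at most $2mT+1$ gates. $\square$

A constant term in $S$ is also allowed, since it can be treated as the weight of one more variable, fixed to 1.

**Theorem 1** *Iterated addition is in $\widehat{LT}_2$.*

*Proof.* For each output bit $k<n+\lceil\log_2 n\rceil$, apply Lemma 2 with $S=\sum_{i,j}2^jz_{i,j}$ and $K=2^k$. $\square$

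Depth 1 is impossible for $n\ge2$, because the lowest output bit is the parity of $z_{1,0},\dots,z_{n,0}$, and parity is not a threshold function.

**Theorem 2** *Multiplication is in $\widehat{LT}_3$.*

*Proof.* The first layer computes the bits $x_iy_j=[x_i+y_j\ge2]$. For each $k<2n$, apply Lemma 2 to these $n^2$ bits, with $S=\sum_{i,j}2^{i+j}x_iy_j$ and $K=2^k$. $\square$

For optimality we use, as [18] does, the lower bound of Hajnal et al. [11]: the inner product $\sum_{i<r}a_ib_i\bmod2$ of two $r$-bit vectors is not in $\widehat{LT}_2$. Let $B$ be the least power of 2 exceeding $r$. No carries occur in the base-$B$ product of $\sum_i a_iB^i$ and $\sum_i b_iB^{r-1-i}$, so the digit of $B^{r-1}$ is $\sum_i a_ib_i$. Hence multiplication is not in $\widehat{LT}_2$.

We turn to the other three problems. All inputs are nonnegative integers, and all outputs are in binary.

**Definition 3** *Powering* maps an $n$-bit integer $X$ to $X^n$.

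**Definition 4** *Multiple product* maps $n$-bit integers $z_1,\dots,z_n$ to $\prod_i z_i$.

**Definition 5** For $n$-bit integers $X$ and $Y\ge1$, the *truncated quotient* is the $(n+k)$-bit number $\mathrm{DIV}_k(X/Y)=2^{-k}\lfloor2^kX/Y\rfloor$. Here $k\ge0$ is polynomially bounded in $n$, so that the output has polynomial length.

Call a function of the input a *level-$d$ sum* if it has the form $w_0+\sum_{i=1}^m w_ig_i$, where $m$ is polynomially bounded, the $w_i$ are arbitrary integers, and the $g_i$ are outputs of an $\widehat{LT}_d$ network. For $d=0$ the $g_i$ are input bits. Call the sum *small* if the $w_i$ are polynomially bounded. An integer combination of polynomially many level-$d$ sums is again a level-$d$ sum.

**Lemma 3** *If $V_1,\dots,V_c$ are a constant number of small level-$d$ sums and $g$ is any integer-valued function, then $g(V_1,\dots,V_c)$ is a level-$(d+1)$ sum. This sum is small if $g$ is polynomially bounded.*

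*Proof.* Choose a polynomially bounded integer $B$ such that all $|V_i|<B/2$ on every input. The small level-$d$ sum $V=\sum_iB^{i-1}V_i$ determines every $V_i$. Regard $g$ as a function of $V$, equal to 0 at values that $V$ does not attain, and apply (1). $\square$

The next lemma recovers the bits of a number from its residues. By Chebyshev's bound the $r$-th prime is $O(r\log r)$, so all the primes that occur are polynomially bounded.

**Lemma 4** *Let $Z$ be an integer function of the input with $0\le Z<2^b$, where $b$ is polynomially bounded. Suppose that for each of the first $2b+1$ primes $p$ there is a level-$d$ sum $R_p\equiv Z\pmod p$, with the same polynomial bounds for all $p$. Then the binary representation of $Z$ is in $\widehat{LT}_{d+2}$.*

*Proof.* Write the product of these primes as $2K$. Then $K\ge2^{2b}$, and $\log K$ is polynomially bounded. By the Chinese remainder theorem, a fixed integer combination $R$ of the $R_p$ satisfies $R\equiv Z\pmod{2K}$ on every input.

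Fix $k<b$ and put $A=\lceil K/2^k\rceil$. Since $Z/K<2^{-k}$,

$$\frac Z{2^k}\le\frac{AZ}K\le\frac Z{2^k}+\frac ZK<\frac{Z+1}{2^k}.$$

Hence $\lfloor AZ/K\rfloor=\lfloor Z/2^k\rfloor$. As $AR\equiv AZ\pmod{2K}$, bit $k$ of $Z$ is the parity of $\lfloor AR/K\rfloor$. Lemma 2, applied to the level-$d$ sum $S=AR$, computes this parity with two more layers. $\square$

**Theorem 3**

1. *Powering is in $\widehat{LT}_3$.*
2. *$\mathrm{DIV}_k$ is in $\widehat{LT}_3$, for polynomially bounded $k$.*
3. *Multiple product is in $\widehat{LT}_4$.*

*Proof.* In each case we supply the sums $R_p$ required by Lemma 4. For an input number $X=\sum_jx_j2^j$, let $X_p=\sum_j(2^j\bmod p)\,x_j$. This is a small level-0 sum congruent to $X$ modulo $p$.

*Powering.* Take $Z=X^n$, $b=n^2$ and $R_p=(X_p)^n$. By Lemma 3, $R_p$ is a level-1 sum.

*Division.* Put $t=n+k$ and $N=2^kX$, so that $N+1\le2^t$. For $1\le j\le n$, consider the polynomial with integer coefficients

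$$P_j(X,Y)=(2^kX+1)\sum_{i=0}^{t-1}2^{nt-j(i+1)}(2^j-Y)^i.$$

Let $Z=P_j(X,Y)$, where $j$ is determined by $2^{j-1}\le Y<2^j$, and let $Z=0$ if $Y=0$. For $Y\ge1$, put $u=1-Y/2^j\in(0,\frac12]$. Summing the geometric series gives

$$\frac Z{2^{nt}}=\frac{(N+1)(1-u^t)}Y.$$

Since $0<(N+1)u^t\le1$, this number lies in $[N/Y,(N+1)/Y)$, so its integer part is $\lfloor N/Y\rfloor$. Thus $0\le Z<2^b$ with $b=nt+t$, and the top $t$ of these $b$ bits are the bits of $\mathrm{DIV}_k(X/Y)$.

The small level-0 sum $D_j=y_{j-1}+2\sum_{i\ge j}y_i$ equals 1 exactly when $2^{j-1}\le Y<2^j$. Therefore

$$R_p=\sum_{j=1}^n[D_j=1]\,P_j(X_p,Y_p)\equiv Z\pmod p.$$

Each term is a function of three small level-0 sums, so $R_p$ is a level-1 sum by Lemma 3.

*Multiple product.* Take $Z=\prod_iz_i$ and $b=n^2$, and let $\gamma$ be a primitive root modulo $p$. If $p\mid z_i$, put $\lambda_i=np$. Otherwise define $\lambda_i\in\{0,\dots,p-2\}$ by $\gamma^{\lambda_i}\equiv z_i\pmod p$. Each $\lambda_i$ is a polynomially bounded function of $(z_i)_p$, so $\Lambda=\sum_i\lambda_i$ is a small level-1 sum by Lemma 3. Moreover, $\Lambda<np$ exactly when $p$ divides no $z_i$. Hence $R_p=[\Lambda<np]\,\gamma^\Lambda$ is congruent to $Z$ modulo $p$, and it is a level-2 sum by Lemma 3 again. $\square$

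Division is not in $\widehat{LT}_2$, as Hofmeister and Pudlák [14] showed. For completeness, here is a reduction from multiplication. Given $r$-bit integers $x$ and $y$, put

$$\ell=5r+1,\qquad c=2^ry+1,\qquad X=2^{2\ell}x,\qquad Y=2^\ell-c.$$

The bits of $X$ and $Y$ are constants, bits of $x$, or negated bits of $y$. We have $X/Y=x(2^\ell+c)+xc^2/Y$ and $xc^2<2^{5r}\le Y$. So $\lfloor X/Y\rfloor=2^\ell x+2^rxy+x$, whose bits $r,\dots,3r-1$ are those of $xy$.

Thus, among networks of polynomial size with polynomially bounded integer weights, the depths obtained for iterated addition, multiplication and division are optimal. As in [18], no optimality is claimed for powering or multiple product.
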